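# Exponential Speedups from Parallel Boosting with Noisy Multiclass Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long and Servedio (2013) proved that calling a weak learner many times in parallel never shortens boosting. Their theorem concerns two labels and no noise. We ask what parallel calls are worth in the same oracle framework when there are $K$ labels and each observed label is randomized with probability $\eta$. We find that they can shorten boosting exponentially.

For a weak learner with advantage $\gamma$, the cost of boosting is governed by
$$\Lambda=\min_{J=1,2,\dots}\left\{K\ln J+\eta^{J+1}/\gamma^2\right\},$$
which equals $\eta^2/\gamma^2$ when $K$ is large. Our positive result is a booster that runs for polynomially many stages and makes $e^{O(\Lambda)}$ calls, up to a polynomial factor.

Our negative result is that every booster must make $e^{\Omega(\Lambda)}$ calls. In particular, with $1/\gamma^2$ labels and a fixed positive noise rate, a sequential booster needs $2^{\Theta(1/\gamma^2)}$ stages, whereas $O(\gamma^{-2}\log(1/\gamma))$ stages suffice in parallel. The lower bound is unconditional, and it extends to boosters that reweight individual examples arbitrarily.

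**Keywords:** boosting, parallel learning algorithms, multiclass classification, label noise

## 1. Introduction

A booster builds an accurate classifier by running a weak learner on filtered versions of the data. A *parallel* booster makes $N$ such calls in each stage. Long and Servedio (2013) formalized this notion and showed that the number of stages needed does not depend on $N$. Their most extreme example is the decision tree booster of Kearns and Mansour (1996), which makes exponentially many calls in a stage and finishes no sooner than a sequential booster.

**A motivating question: is massive parallelism ever needed?** Tree boosters have two virtues that this comparison leaves out. They handle many labels directly, and they can filter examples without reading their labels, so label noise does not disturb them. Neither virtue alone justifies exponentially many calls. With two noisy labels, polynomially many calls suffice (Kalai and Servedio, 2005). With many clean labels, one can filter down to each pair of labels and boost the pairs separately. We therefore consider the two together.

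> **Main Question:** When labels are both numerous and noisy, can parallel calls reduce the number of stages by more than a polynomial factor? If so, how much parallelism does a given noise rate require?

Let $f:X\to[K]$ be a target and $\mathcal D$ a distribution over $X$. An example with *uniform noise of rate* $\eta$ is a pair $(x,\tilde y)$ with $x\sim\mathcal D$. Its label is $f(x)$ with probability $1-\eta$ and is uniform in $[K]$ otherwise. The error of a classifier $H$ is $\Pr_{\mathcal D}[H(x)\ne f(x)]$. Throughout, the booster knows $0\le\eta\le1/2$ and $0<\gamma\le1/12$.

As in multiclass tree boosting, a weak hypothesis is a split $h:X\to\{-1,1\}$. Given a distribution over $X$, write $\pi_y=\Pr[f=y]$ and
$$\operatorname{sep}(h)=\sum_y\pi_y\,\big|\mathbf E[h\mid f=y]-\mathbf E[h]\big|,\qquad G(\pi)=1-\sum_y\pi_y^2 .$$
The first quantity is the splitting criterion of Choromanska and Langford (2015). We compare it with the Gini index $G$, so that the requirement below can be met even when one label dominates.

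**Definition 1 (Weak learner)** *A split $h$ has* advantage $\gamma$ *if $\operatorname{sep}(h)\ge\gamma\, G(\pi)$. A* noise-tolerant weak learner *is an oracle that returns a split with advantage $\gamma$ with respect to $\mathcal P$ whenever it is given examples from a distribution $\mathcal P$, labeled by $f$ with uniform noise of some rate less than 1.*

For $K=2$ this says that $h$ or $-h$ has accuracy at least $1/2+\gamma/4$ once the classes are balanced. Up to the scaling of $\gamma$, that is the "okay learner" of Kalai and Servedio (2005).

**Definition 2 (Parallel booster)** *A booster with $T$ stages and $N$-fold parallelism chooses up to $N$ filters in each stage. A filter is a randomized rule that reads $\tilde y$ and the values at $x$ of all splits from earlier stages. It either rejects the example or passes $x$ on with a label in $[K]$. The weak learner is run on the output of each filter. The final classifier is a function of the values of all the splits.*

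*The booster's choices may depend on its own coins and on the joint distribution of $f$ and the splits received so far. It* achieves error $\varepsilon$ *if its expected error is at most $\varepsilon$ for every $f$, $\mathcal D$ and weak learner.*

This is Definition 17 of Long and Servedio (2013), adapted to our labels. We also allow relabeling and adaptive choices, which existing noise-tolerant boosters use.

| Setting | Source | Total calls | Stages, with $N$ unrestricted |
|---|---|---|---|
| 2 clean labels | Freund (1995); Long and Servedio (2013) | $\Theta(\gamma^{-2})$ | $\Theta(\gamma^{-2})$ |
| 2 noisy labels | Kalai and Servedio (2005); Long and Servedio (2005) | $\mathrm{poly}(1/\gamma)$ | $O(\gamma^{-2})$ |
| $K$ noisy labels | tree boosting | $2^{O(\gamma^{-2}\log K)}$ | $O(\gamma^{-2}\log K)$ |
| $K$ noisy labels | Theorem 3 | $\mathrm{poly}(K/\gamma)\,e^{O(\Lambda)}$ | $\mathrm{poly}(K/\gamma)$ |
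| $K$ noisy labels | Theorem 9 | at least $e^{\Omega(\Lambda)}$ | any number |

Table 1: The cost of boosting to error $1/10$.

### 1.1 Relevant Prior Results

Table 1 lists the bounds closest to ours. Karbasi and Larsen (2024), Lyu et al. (2024) and da Cunha et al. (2024) studied parallel boosters that may reweight a sample arbitrarily. For a sample of size $m$ and weak hypotheses of VC dimension $d$, the last of these papers shows that beating the sequential number of stages requires, and can be done with, $T\ln N$ of order roughly $d\ln(m)/\gamma^2$. The saving is thus logarithmic in $N$. These results all concern two clean labels.

Mansour and McAllester (2002) reduced the size of boosted trees from exponential to polynomial by merging nodes. Kalai and Servedio (2005) and Long and Servedio (2005) made this approach noise tolerant, again for two labels.

For many labels, Takimoto and Maruoka (2003) and Choromanska and Langford (2015) analyzed tree boosting. The tree bound in Table 1 is the best general bound we know of for our problem, and its exponent does not improve as the noise rate falls. The theory of Mukherjee and Schapire (2013) assumes clean labels and uses different weak learning conditions.

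### 1.2 Our Results

Define
$$\Lambda=\Lambda(K,\eta,\gamma)=\min_{J=1,2,\dots}\left\{K\ln J+\frac{\eta^{J+1}}{\gamma^2}\right\}. \tag{1}$$
If $K\ge2\eta^2/\gamma^2$, the minimum is at $J=1$ and $\Lambda=\eta^2/\gamma^2$. For smaller $K$, it lies between $\Omega(K)$ and $O(K\log\log(1/\gamma))$.

Let $T(N)$ be the least number of stages in which error $1/10$ can be achieved with $N$-fold parallelism. We prove that there are absolute constants $c,C>0$ such that, for all $K\ge4$, $\eta$, $\gamma$ and $N$,
$$\frac{e^{c\Lambda}}{5N}\ \le\ T(N)\ \le\ \mathrm{poly}(K/\gamma)\left(1+\frac{e^{C\Lambda}}{N}\right).$$

#### 1.2.1 Positive Results

Our booster concentrates each filter on the two labels that it currently considers most likely. Noise lets the other labels through, and the weak learner may choose to separate those instead. We show that it can do this for only $O(1+\eta^2/\gamma^2)$ levels of a tree before its answers improve the booster's predictions.

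This lowers the exponent of tree boosting from $O(\gamma^{-2}\log K)$ to $O(\eta^2/\gamma^2)$. In particular, polynomially many calls suffice whenever $\eta=O(\gamma\sqrt{\log(K/\gamma)})$.

#### 1.2.2 Negative Results

We construct a weak learner whose every answer is valid, but is informative on only an exponentially small part of the distribution. For $K=\lceil1/\gamma^2\rceil$ this has two consequences:

- Polynomially many calls suffice *if and only if* $\eta=O(\gamma\sqrt{\log(1/\gamma)})$.
- For fixed $\eta>0$, the optimal sequential booster takes $2^{\Theta(1/\gamma^2)}$ stages, while a parallel tree booster takes $O(\gamma^{-2}\log(1/\gamma))$.

So the exponential width of tree boosting is necessary here, and no way of merging nodes can remove it. We are not aware of an earlier superpolynomial separation between sequential and parallel boosting.

## 2. An Algorithm Based on the Two Leading Labels

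This section proves the upper bound.

**Theorem 3** *For all $K\ge2$, $N\ge1$ and $0<\varepsilon<1$, there is a booster with $N$-fold parallelism that achieves error $\varepsilon$ in*
$$\mathrm{poly}\!\left(\frac K{\gamma\varepsilon}\right)\left(1+\frac{e^{710\Lambda}}N\right)$$
*stages, using $\mathrm{poly}(K/(\gamma\varepsilon))\,e^{710\Lambda}$ calls. In every call the labels have uniform noise of rate $1-1/(5K+1)$.*

The noise rate $\eta'$ seen by the weak learner thus satisfies $1/(1-\eta')=O(K)$. When $N$ is unrestricted, the usual entropy argument for trees gives fewer stages. We prove the form we need in Appendix A.

**Lemma 4 (after Kearns and Mansour, 1996; Choromanska and Langford, 2015)** *Error $\varepsilon$ can be achieved in $T=\lceil2\ln K/(\gamma\varepsilon)^2\rceil$ stages with $2^T$-fold parallelism.*

### 2.1 Reweighting the True Labels

A filter sees only noisy labels, but within limits it can impose chosen weights on the true ones. The idea of relabeling to keep the noise uniform comes from Kalai and Servedio (2005). A bar denotes an average over $[K]$.

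**Lemma 5** *Let $w:[K]\to[0,6]$ satisfy $\min_y w(y)\ge\frac65\eta\bar w$. There is a filter which, when the true label is $y$, accepts and outputs the label $z$ with probability*
$$v_z(y)=\frac{w(y)\,\big(1+\frac15\mathbf 1[z=y]\big)}{15K}.$$
*Hence it accepts with probability $w(y)(K+\frac15)/(15K)$, and the accepted labels have uniform noise of rate $1-1/(5K+1)$.*

**Proof** On seeing $\tilde y$, output $z$ with probability
$$\alpha_z(\tilde y)=\frac{v_z(\tilde y)-\eta\bar v_z}{1-\eta}.$$
These numbers are nonnegative, since $15K\,v_z(\tilde y)\ge\min w\ge\frac65\eta\bar w\ge15K\eta\bar v_z$. Their sum over $z$ is at most $12(K+\frac15)/(15K)<1$. Finally $\bar\alpha_z=\bar v_z$, so given $y$ the output is $z$ with probability $(1-\eta)\alpha_z(y)+\eta\bar\alpha_z=v_z(y)$. ∎

### 2.2 The Algorithm

Let $J$ attain the minimum in (1), and set
$$\xi=\frac{\gamma\varepsilon}{44K},\qquad \kappa=\frac{16\eta}K,\qquad d=1+\left\lfloor\frac{1024\,\eta^{J+1}}{\gamma^2}\right\rfloor .$$
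The booster maintains a probability vector $p(x)$ over $[K]$, which depends on $x$ only through the splits received so far. Initially $p(x)$ is uniform.

**The cells.** Let $a$ and $b$ index the largest and second largest entries of $p(x)$, with ties broken in a fixed way. Put $\theta=\xi(\lfloor p_b(x)/\xi\rfloor+1)$, so that $p_b(x)<\theta\le p_b(x)+\xi$.

For $y\notin\{a,b\}$, let $j_y$ be the least $j\in\{1,\dots,J-1\}$ with $p_y(x)>\theta\eta^{j/2}$, or $J$ if there is none. In either case $p_y(x)\le\theta\eta^{(j_y-1)/2}$, where $\eta^0=1$. The *cell* of $x$ is the list
$$\big(a,\ b,\ \lfloor p_a(x)/\xi\rfloor,\ \lfloor p_b(x)/\xi\rfloor,\ (j_y)_{y\ne a,b}\big).$$
There are at most $K^2(1+1/\xi)^2J^K$ cells.

**The weights.** Define
$$w(x,y)=\begin{cases}1+\kappa&\text{if }y\in\{a,b\},\\ \kappa\,\theta\eta^{(j_y-1)/2}/p_y(x)&\text{if }y\notin\{a,b\}\text{ and }j_y<J,\\ \kappa&\text{otherwise.}\end{cases}$$
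All weights lie in $[\kappa,6]$, and their average over $y$ is at most $(2+16\sqrt\eta)/K$. Since $\frac65(2+16/\sqrt2)<16$, Lemma 5 applies to $w(x,\cdot)$.

The weights make $w(x,y)p_y(x)$ nearly constant on a cell. Let $\ell_y$ be the length of its range there. Then $\ell_a,\ell_b\le5\xi$. For the other labels, $\ell_y=0$ if $j_y<J$, and $\ell_y\le\kappa\theta\eta^{(J-1)/2}$ if $j_y=J$. By the choice of $d$,
$$\frac1{\sqrt d}\sum_y\ell_y\le\frac{16\,\theta\eta^{(J+1)/2}+10\xi}{\sqrt d}\le\frac{\gamma\theta}2+10\xi. \tag{2}$$

**Algorithm $A_{\mathrm{top}}$.** While the classifier $x\mapsto a(x)$ has error greater than $\varepsilon$, perform the following round.

- In every cell, grow a complete binary tree of depth $d$, one level at a time. To split a node, call the weak learner with the filter that rejects points outside the node and applies Lemma 5 with $w(x,\cdot)$ inside it. If this filter accepts nothing, use a constant split.
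- For each leaf and label, compute the residual
$$r_y=\mathbf E\big[w(x,y)\big(\mathbf 1[f(x)=y]-p_y(x)\big)\ \big|\ \text{leaf}\big].$$
Write $r(x)$ for the vector at the leaf of $x$.
- Add $w(x,y)r_y(x)/36$ to each $p_y(x)$, and take the Euclidean projection onto the probability simplex.

The last step is the standard update from multicalibration (Hébert-Johnson et al., 2018). Globus-Harris et al. (2023) similarly call a learner on each level set of the current predictor. The new ingredients are the cells, the weights and the bound on the depth.

The algorithm needs the distribution only for the residuals and the stopping test. Both can be estimated from noisy examples, since $\Pr[\tilde y=y\mid x]=(1-\eta)\mathbf 1[f(x)=y]+\eta/K$. As Definition 2 allows, we treat them as known.

### 2.3 Analysis

Let $R=\mathbf E\|r(x)\|_1$, and let $e_y$ be the $y$th standard basis vector. We first show that a large residual gives progress.

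**Lemma 6** *A round decreases $\mathbf E\|e_{f(x)}-p(x)\|_2^2$ by at least $R^2/(36K)$.*

**Proof** Put $g_y(x)=w(x,y)r_y(x)$. Then $\mathbf E[g\cdot(e_f-p)]=\mathbf E\|r\|_2^2$ and $\mathbf E\|g\|_2^2\le36\,\mathbf E\|r\|_2^2$. Adding $g/36$ therefore decreases the loss by at least $\mathbf E\|r\|_2^2/36\ge R^2/(36K)$. Projection cannot increase the distance to $e_f$. ∎

To show that the residual is large, fix a cell and condition on it. Let $\mathcal F_t$ be its partition into nodes of depth $t$. Define the vector martingales
$$q^t_y=\mathbf E\big[w(x,y)\mathbf 1[f=y]\mid\mathcal F_t\big],\qquad s^t_y=\mathbf E\big[w(x,y)p_y(x)\mid\mathcal F_t\big],\qquad r^t=q^t-s^t .$$
Note that $r^d=r$. The weak learner's guarantee forces $q^t$ to move at every level.

**Lemma 7** *For $0\le t<d$ we have $\gamma\min(q^t_a,q^t_b)\le2\,\mathbf E\big[\|q^{t+1}-q^t\|_1\mid\mathcal F_t\big]$.*

**Proof** Condition on a node of depth $t$ with split $h$, and let $Q=\sum_yq^t_y$. We may assume $Q>0$. The filtered distribution has label probabilities $\pi=q^t/Q$, and under it the mean of $h$ on a class $y$ of positive probability is
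$$\mu_y=\mathbf E\big[h(x)\,w(x,y)\mathbf 1[f=y]\big]/q_y^t.$$
Let $\mu$ be the *unfiltered* mean of $h$ on the node. Since $h$ is constant on each child,
$$q^t_y(\mu_y-\mu)=\mathbf E\big[h\,(q_y^{t+1}-q^t_y)\big].$$
The triangle inequality gives $\operatorname{sep}(h)\le2\sum_y\pi_y|\mu_y-\mu|$. Therefore
$$\gamma\,Q\,G(\pi)\le Q\operatorname{sep}(h)\le2\,\mathbf E\|q^{t+1}-q^t\|_1 .$$
Finally, $Q\,G(\pi)\ge Q-\max_yq^t_y\ge\min(q^t_a,q^t_b)$. ∎

The martingale $s^t$ has too small a range to account for this movement.

**Lemma 8** *The classifier $x\mapsto a(x)$ at the start of a round has error at most $10KR/\gamma+\varepsilon/2$.*

**Proof** The bound is affine in $R$, so it suffices to prove it within a cell, with $R$ denoting the conditional expectation there. Jensen's inequality gives $\mathbf E\|r^t\|_1\le R$ for all $t$.

Since $w(x,a)=w(x,b)\ge1$ and $p_a\ge p_b$, we have $\min(q^t_a,q^t_b)\ge\mathbf E[p_b\mid\mathcal F_t]-\|r^t\|_1$. Taking expectations in Lemma 7 and averaging over $t$ gives
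$$\gamma(\mathbf E p_b-R)\le\frac2d\sum_{t<d}\mathbf E\|s^{t+1}-s^t\|_1+4R. \tag{3}$$
Martingale increments are orthogonal, so
$$\sum_{t<d}\mathbf E(s_y^{t+1}-s_y^t)^2=\operatorname{Var}(s^d_y)\le\ell_y^2/4.$$
By Cauchy–Schwarz, $\sum_{t<d}\mathbf E|s^{t+1}_y-s^t_y|\le\sqrt d\,\ell_y/2$. By (2), the first term on the right of (3) is then at most $\gamma(\mathbf Ep_b+\xi)/2+10\xi$. Rearranging,
$$\mathbf Ep_b\le(10R+22\xi)/\gamma .$$
Now $1-p_a\le(K-1)p_b$. Also $|\mathbf Ep_a-\Pr[f=a]|\le|r^0_a|\le R$, because $w(x,a)$ is a constant that is at least 1. Hence
$$\Pr[f\ne a]\le(K-1)\mathbf Ep_b+R\le\frac{K(10R+22\xi)}\gamma=\frac{10KR}\gamma+\frac\varepsilon2 .\qquad∎$$

**Proof of Theorem 3** In every round that is performed, Lemma 8 gives $R>\gamma\varepsilon/(20K)$. The initial loss is less than 1, so by Lemma 6 there are $O(K^3/(\gamma\varepsilon)^2)$ rounds.

Each round has $d=O(1/\gamma^2)$ levels and makes at most
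$$K^2(1+1/\xi)^2J^K2^d\le\mathrm{poly}(K/(\gamma\varepsilon))\,e^{710\Lambda}$$
calls. Calls on the same level do not depend on one another, so a level with $n$ calls takes $\lceil n/N\rceil$ stages. Summing over all levels completes the proof. ∎

## 3. Lower Bound in the Oracle Model

We now show that the exponent in Theorem 3 is optimal up to a constant factor.

**Theorem 9** *Let $K\ge4$. If a booster with $T\ge1$ stages and $N$-fold parallelism achieves error $1/10$, then $NT\ge\frac15\exp(\Lambda/10^4)$. This holds even if the weak learner must have advantage $\gamma$ for every filter, whatever labels the filter outputs.*

As in Long and Servedio (2013), the label is a coordinate of $x$ that the booster can reach only through the splits. Each point also carries a *profile*, which says a little about its label. If a filter accepts very different profiles, the weak learner can meet its guarantee using profiles alone. With clean labels the filter could cancel this information, but noise prevents it from doing so. To learn anything more, the filter must concentrate on a tiny set of profiles.

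We assume $\eta>0$, since otherwise $\Lambda=0$.

### 3.1 The Weak Learner

Fix $k\le K$ and choose $k$ disjoint *groups* of $\lfloor K/k\rfloor$ labels each. Together they contain at least $K/2$ labels. A *profile* is a probability vector $U$ over the groups.

**Definition 10** *A* reweighting *of $U$ is a probability vector $q$ with $q_g\propto c_gU_g$, where $c_1,\dots,c_k$ have average 1 and are all at least $\eta/2$. Given $\rho>0$, let $B(\pi)$ be the set of profiles that have a reweighting $q$ with $\|q-\pi\|_2<\rho$. A finitely supported distribution over profiles is* $(\rho,\delta)$-scattered *if $\Pr[U\in B(\pi)]\le\delta$ for every probability vector $\pi$.*

The next lemma turns variation among conditional distributions into a split.

**Lemma 11** *Let $Y$ be a random label, let $Z$ be either $Y$ or its group, and let $V$ be a random variable with finitely many values. Let $\pi$ be the distribution of $Z$, and $q(V)$ its distribution given $V$. There are signs $\sigma_z$ and a split $h$ depending only on $V$ such that*
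$$\operatorname{sep}(h)\ge\operatorname{Cov}(h,\sigma_Z)\ge\mathbf E\|q(V)-\pi\|_2/\sqrt2 .$$

**Proof** For uniformly random signs and any vector $v$, Khintchine's inequality states that $\mathbf E|\sigma\cdot v|\ge\|v\|_2/\sqrt2$ (Szarek, 1976). So some $\sigma$ satisfies
$$\mathbf E|\sigma\cdot(q(V)-\pi)|\ge\mathbf E\|q(V)-\pi\|_2/\sqrt2.$$
For $h=\operatorname{sign}(\sigma\cdot(q(V)-\pi))$, the left side equals $\operatorname{Cov}(h,\sigma_Z)$. This covariance is a signed sum of the terms $\Pr[Y=y](\mathbf E[h\mid Y=y]-\mathbf Eh)$, so it is at most $\operatorname{sep}(h)$. ∎

**Lemma 12** *Suppose $U$ has a $(\rho,\delta)$-scattered distribution with $\rho\ge3\gamma$. There are $f$, $\mathcal D$ and a weak learner against which every booster making $M$ calls has accuracy at most $\mathbf E\max_gU_g+M\delta$.*

**Proof** To draw $x=(U,y)$, draw $U$, then a group according to $U$, then a uniform label $y$ in that group. Set $f(x)=y$. Fix the booster's coins and list its calls in order of stage.

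The weak learner keeps a set of *exposed* profiles, initially empty. The *view* $V(x)$ is $(U,y)$ if $U$ is exposed, and is $U$ otherwise. Every split it returns will be a function of the current view. On each call, it computes the distribution $\pi$ of the group under the filtered distribution and exposes all of $B(\pi)$.

Consider a profile $U$ that is still unexposed and has positive filtered probability. All earlier splits are constant on points with this profile, so the filter accepts such a point with a probability $\alpha(\tilde y)$ that depends only on its noisy label. Given the true label $y$, the acceptance probability is
$$(1-\eta)\alpha(y)+\eta\bar\alpha. \tag{4}$$
The average of (4) over any one group is at least $\eta\bar\alpha$. Its average over all groups is at most $2\bar\alpha$, since the groups cover half of $[K]$. So the filtered distribution of the group given $U$ is a reweighting of $U$. As $U\notin B(\pi)$, it is at distance at least $\rho$ from $\pi$.

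The weak learner uses the first case that applies. Probabilities refer to the filtered distribution.

**(i)** *For some label $a$, the exposed points labeled $a$ have probability at least $1/4$.* Let $h=-1$ on these points and $h=1$ elsewhere. Then $\mathbf Eh\le1/2$, and $h=1$ on every other class. Hence
$$\operatorname{sep}(h)=2\Pr[f\ne a]\,(1-\mathbf Eh)\ge\Pr[f\ne a]\ge G/2 .$$

**(ii)** *The exposed points have probability at least $1/2$.* Since (i) fails, the exposed points that do not carry the most likely label have probability at least $1/4$. At such a point the view determines the label, and that label has probability at most $1/2$. Lemma 11, applied to labels, gives $\operatorname{sep}(h)\ge1/(8\sqrt2)\ge1.06\gamma$.

**(iii)** *The unexposed points have probability more than $1/2$.* Lemma 11, applied to groups, gives $\operatorname{sep}(h)\ge\rho/(2\sqrt2)\ge1.06\gamma$.

In each case $h$ has advantage $\gamma$ and is a function of the view.

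After $M$ calls the exposed profiles have probability at most $M\delta$ under $\mathcal D$. On any other profile the final classifier depends only on $U$, so it is correct with probability at most $\max_gU_g$. ∎

### 3.2 Two Scattered Distributions

In the first construction, the profile rules out about half of the groups.

**Lemma 13** *For every $k$ there is an $\big(\eta/(8\sqrt k),\,2e^{-k/8}\big)$-scattered distribution with $\mathbf E\max_gU_g\le2/k$.*

**Proof** Choose $S\subseteq[k]$ with probability $2^{-k}\cdot2|S|/k$, and let $U$ be uniform on $S$. Then $\mathbf E\max_g U_g=\mathbf E[1/|S|]\le2/k$. Every reweighting $q$ of $U$ vanishes outside $S$ and is at least $\eta/(2k)$ on $S$.

Given $\pi$, let $S^*=\{g:\pi_g\ge\eta/(4k)\}$. Each $g\in S\triangle S^*$ has $|q_g-\pi_g|\ge\eta/(4k)$. So $U\in B(\pi)$ implies $|S\triangle S^*|<k/4$.

For a uniformly random $S$ this event has probability at most $e^{-k/8}$, by Hoeffding's inequality. Our distribution gives each set at most twice its uniform probability. ∎

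The second construction gives the additional factor in $\Lambda$ when $K$ is small.

**Lemma 14** *Let $k$ be even, let $I\ge1$ be an integer, and let $\lambda=256/\eta^2$. There is an $\big(\eta\lambda^{1-I}/(12\sqrt k),\,(4/I)^{k/4}\big)$-scattered distribution with $\max_gU_g\le2/k$.*

**Proof** Choose $i_g$ independently and uniformly from $\{0,\dots,I-1\}$ for $g\le k/2$, and put $i_g=0$ for $g>k/2$. Let $U_g\propto\lambda^{-i_g}$. Then $\max_gU_g\le2/k$.

For any reweighting $q$, the normalizer $\sum_gc_g\lambda^{-i_g}$ lies in $[\eta k/4,k]$. All but at most $k/8$ groups have $c_g\le8$, and these satisfy
$$kq_g\in\lambda^{-i_g}\,[\eta/2,\ 32/\eta].$$

Given $\pi$, call a group $g\le k/2$ *matched* if $k\pi_g\in\lambda^{-i_g}(\eta/4,\,64/\eta)$. These open intervals are disjoint for different values of $i_g$. So groups are matched independently, each with probability at most $1/I$. The probability that more than $k/4$ are matched is at most $2^{k/2}I^{-k/4}=(4/I)^{k/4}$.

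Otherwise, for every reweighting, at least $k/8$ of the first $k/2$ groups are unmatched and have $c_g\le8$. Each of them has $|q_g-\pi_g|\ge\eta\lambda^{1-I}/(4k)$. Hence $\|q-\pi\|_2\ge\eta\lambda^{1-I}/(12\sqrt k)$. ∎

### 3.3 Proof of Theorem 9

If $\Lambda<2304$, the claimed bound is less than 1, so assume otherwise. It suffices to find $4\le k\le K$ for which Lemma 13 or Lemma 14 gives
$$\rho\ge3\gamma\qquad\text{and}\qquad\delta\le2\exp(-\Lambda/10^4). \tag{5}$$
Indeed, Lemma 12 then yields $9/10\le1/2+NT\delta$, which implies the theorem.

Let $J_0$ be the least positive integer with $\eta^{J_0+1}\le K\gamma^2$. Taking $J=1$ and $J=J_0$ in (1) gives
$$\Lambda\le\eta^2/\gamma^2\qquad\text{and}\qquad\Lambda\le K(1+\ln J_0).$$

*Suppose $J_0<10^4$.* Then $\Lambda\le11K$. Apply Lemma 13 with $k=\min\{K,\lfloor\eta^2/(576\gamma^2)\rfloor\}$. This choice gives $\eta/(8\sqrt k)\ge3\gamma$, $k\ge4$ and $k\ge\Lambda/1152$. So $\delta\le2e^{-\Lambda/9216}$, and (5) holds.

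*Suppose $J_0\ge10^4$.* Apply Lemma 14 with $k=2\lfloor K/2\rfloor$ and $I=\lfloor J_0/20\rfloor$. Since $\eta\le1/2$, we have $\lambda\le\eta^{-10}$ and $1296\le\eta^{-11}$. By the minimality of $J_0$,
$$\eta^2\lambda^{2-2I}/1296\ge\eta^{20I}\ge\eta^{J_0}>K\gamma^2\ge k\gamma^2,$$
so $\rho\ge3\gamma$. Also $I/4\ge\sqrt{J_0}$ and $\Lambda\le2K\ln J_0$, so $\delta\le J_0^{-K/16}\le e^{-\Lambda/32}$. Again (5) holds. ∎

### 3.4 Boosters That Inspect Their Examples

With clean binary labels, a booster that treats examples individually can evade the lower bound for filters (da Cunha et al., 2024). Our bound survives this freedom.

A *reweighting booster* works on a domain of $2m$ points. It receives one noisy label for each of $m$ training points and must label the other $m$. In a call it submits an arbitrary distribution over the domain, chosen using everything it has seen. It receives the full table of a split with advantage $\gamma$ for that distribution.

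**Theorem 15** *Let $K\ge4$ and $1\le M<\frac15\exp(\Lambda/10^4)$. For all sufficiently large $m$ and every reweighting booster making $M$ calls, some target and weak learner force expected test error greater than $1/10$.*

The proof is in Appendix B.

## 4. Conclusion

Parallel calls save at most a polynomial factor when there are two labels or when the labels are clean. With many noisy labels they can save an exponential factor, and (1) gives the exponent up to a constant. We have not optimized the constants, and finding the sharp one for large $K$ is a natural next step.

The lower bound uses the weak learner's freedom to choose which classes to separate, and the fact that it is accessed through examples. It does not cover a learner that must separate any prescribed pair of classes in the presence of the others. Nor does it cover a statistical query learner whose queries the booster may answer itself (Aslam and Decatur, 1998). It would be interesting to find a natural concept class on which an efficient weak learner exhibits the separation.

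## Appendix A. Proof of Lemma 4

Grow a complete tree, one level per stage. The filter for a node accepts exactly the examples that reach it and leaves their labels unchanged, so the noise remains uniform.

Let $H_t$ be the entropy of $f(x)$ given its node at depth $t$. Let $\varepsilon_t$ be the error of predicting the most likely label at that node, which is nonincreasing in $t$. By Pinsker's inequality, the mutual information between the label and the split at a node is at least
$$\tfrac12\sum_y\pi_y\big(\mathbf E[h\mid f=y]-\mathbf Eh\big)^2\ge\tfrac12\operatorname{sep}(h)^2\ge\tfrac12\gamma^2\big(1-\max_y\pi_y\big)^2 .$$
Averaging over nodes and using Jensen's inequality gives $H_t-H_{t+1}\ge\gamma^2\varepsilon_t^2/2$. Hence $T\gamma^2\varepsilon_T^2/2\le H_0\le\ln K$. ∎

## Appendix B. Proof of Theorem 15

Take the scattered distribution from Section 3.3, for which $\mathbf E\max_g U_g+M\delta<9/10$. Draw $(U(x),f(x))$ independently for each of the $2m$ points, as in Lemma 12. Fix a small $\zeta>0$.

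The *history* consists of the booster's coins, all profiles, the noisy labels, and the true labels of the points exposed so far. We may give the whole history to the booster. An idealized weak learner answers a distribution $\mathcal P$ in three steps.

1. It exposes every point with $\mathcal P(x)>\zeta$.
2. It computes the expectation $\hat\pi$, given the history, of the group distribution under $\mathcal P$. It exposes every point with $U(x)\in B(\hat\pi)$.
3. It considers the pair $(x,Y)$, where $x\sim\mathcal P$ and $Y$ is drawn from the posterior of $f(x)$ given the history. It chooses $h$ by the three cases of Lemma 12, with $V=x$.

Every decision is a function of the history at the time it is made. So the unexposed labels remain conditionally independent, with their initial posteriors. On groups, each such posterior is a reweighting of $U(x)$. This follows from (4), taking $\alpha$ to be the indicator of the observed label for a training point and a constant for a test point.

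In case (i), the split has advantage $\gamma$ whatever the unexposed labels are. For the other cases, let $\pi'$ be the distribution of the group of $Y$. Every point unexposed after step 1 has weight at most $\zeta$, so $\mathbf E\|\pi'-\hat\pi\|_2^2\le\zeta$. Lemma 11 gives $h$ and signs $\sigma$, which we regard as a function of the label, with
$$\operatorname{Cov}(h,\sigma_Y)\ge1.06\gamma-\|\pi'-\hat\pi\|_2 .$$
The true value of $\operatorname{sep}(h)$ is at least
$$\sum_x\mathcal P(x)\big(h(x)-\mathbf E_{\mathcal P}h\big)\sigma_{f(x)}.$$
Given the history, this sum has mean $\operatorname{Cov}(h,\sigma_Y)$ and variance at most $4\zeta$. By Chebyshev's inequality, $h$ fails to have advantage $\gamma$ with probability $O(\zeta/\gamma^2)$.

The actual weak learner follows the idealized one, but replaces any invalid answer with a valid one. A valid answer always exists, by cases (i) and (ii) with every point exposed. The two runs differ with probability $O(M\zeta/\gamma^2)$.

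In the idealized run, step 1 exposes at most $M/\zeta$ points in total. There are finitely many profiles, so by the law of large numbers step 2 exposes an expected fraction at most $M\delta+o(1)$ of the test points as $m\to\infty$, uniformly over boosters. An unexposed test point is labeled correctly with conditional probability at most $\max_gU_g(x)$. The expected test accuracy in the actual run is therefore at most
$$\mathbf E\max_gU_g+M\delta+\frac M{\zeta m}+O(M\zeta/\gamma^2)+o(1).$$
Choosing first $\zeta$ small and then $m$ large makes this less than $9/10$. By averaging, the same bound holds for some fixed choice of the profiles and of $f$. ∎
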